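\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Hadd}{\mathcal H_{add}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Local linear smooth backfitting under concurvity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local linear smooth backfitting estimator can be unique even if the components of the additive model are not identified. We determine what it estimates in this case. The covariates are only assumed to have regular one-dimensional marginals and a nonsingular covariance matrix. The estimator converges uniformly to the additive decomposition of least curvature, weighted by the fourth powers of the bandwidths. This holds for every such joint law if and only if the bandwidths are at least of order $n^{-1/4}$. Under compactness and smoothness conditions the oracle property holds up to a random element of the concurvity space. This element is of order $n^{-1/5}$, is asymptotically normal, and is generated at the boundary. We also show that the backfitting algorithm halves its error within $O(h^{-4})$ cycles, and we characterize the laws for which this order is attained.
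\end{abstract}

\section{Introduction}

Suppose that i.i.d.\ observations $(Y_i,X_i)$, $i=1,\dots,n$, with values in $\R\times[0,1]^d$ follow the additive model
\begin{equation}\label{model}
Y_i=m_0+m_1(X_{i1})+\dots+m_d(X_{id})+\eps_i,\qquad \E[\eps_i\mid X_i]=0,
\end{equation}
where $d\ge2$ is fixed and $\E m_j(X_{ij})=0$. The components are determined only up to an element of the concurvity space
\[
\cN=\{c=(c_1,\dots,c_d):\ c_j\in L_2[0,1],\ \E c_j(X_{ij})=0,\ c_1(X_{i1})+\dots+c_d(X_{id})=0\text{ a.s.}\}.
\]
This space is nontrivial if, for instance, one covariate is a smooth function of another, or the ratio of two positive ones, or if the covariates are the coordinates of a point on a sphere.

The local linear smooth backfitting estimator $(\hat m_1,\dots,\hat m_d)$ is due to \citet{MLN}. For a joint density bounded away from zero and infinity they proved its oracle property: each $\hat m_j$ behaves like the local linear estimator that knows the other components. \citet{HMM} describe the estimator as an orthogonal projection of the data and give an explicit event on which it exists and is unique. On the cube, this event asks that the values of each covariate are dense enough and that the covariates satisfy no \emph{linear} relation. Nonlinear relations are allowed. So the estimator selects one decomposition even where the model does not. In this paper we ask which one it selects, how accurately, and at what computational cost.

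Let $p_j$ be the density of $X_{ij}$ and let $h_j=\tau_jh$ be the bandwidths. We show that the selected decomposition is the minimizer $m^\circ$ of
\begin{equation}\label{R}
R(g)=\sum_{j=1}^d\tau_j^4\int_0^1g_j''(x)^2p_j(x)\dd x
\end{equation}
among all decompositions of the regression function. Apart from a nonsingular covariance matrix, nothing is assumed on the dependence of the covariates. Bivariate densities need not exist, $\cN$ may have infinite dimension, and the additive functions need not form a closed subspace of $L_2$. Convergence for all such laws holds exactly when $\liminf nh^4>0$, which includes the usual choice $h\asymp n^{-1/5}$ (Theorem~\ref{th:cons}). For compact conditional expectation operators we also find the limit distribution (Theorem~\ref{th:clt}). The error is then in general of order $n^{-1/5}$ instead of $n^{-2/5}$. Its leading term lies in $\cN$ and is driven by the observations within $O(h)$ of the end points, even if $m_j^\circ$ is estimated at an interior point.

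The closest earlier work concerns uniqueness for fixed $n$. \citet{BHT} studied concurvity for backfitting with symmetric shrinking smoothers. They showed that it is a penalized least squares method, which is degenerate only if the unpenalized functions are linearly dependent. \citet{HY} brought smooth backfitting into this framework by means of the smoother matrices of \citet{HC}; see also \citet{Chatla}. The identity \eqref{pen} below is a form of their observation. The asymptotic results for components that we know of concern identified models. This includes results for series estimators, which assume a positive angle between the component spaces \citep{Wahl} or bounds on the joint density \citep{FGL}. That a vanishing penalty selects the solution of least penalty is familiar from Tikhonov regularization \citep{EHN}. Here the penalty is implicit, random and nonlocal, and it acts on levels and slopes. We find its limit by a $\Gamma$-convergence argument in the spirit of \citet{BBM} and \citet{Ponce}.

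The next section introduces the penalty. In Section~\ref{sec:alg} we use it to bound the number of cycles of the algorithm of \citet{HMM}. Section~\ref{sec:asymp} contains the asymptotic theory. Univariate calculations and a counterexample are deferred to the appendix.

\section{Local linear smooth backfitting as penalized least squares}\label{sec:pen}

We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $H^k$ for the Sobolev spaces on $[0,1]$. Other compact intervals are covered by an affine change of variables. Let $\cA$ be the space of tuples $g=(g_1,\dots,g_d)$ with $g_j\in H^2$ and $\int g_jp_j=0$. For any tuple put $g_+(u)=\sum_jg_j(u_j)$. The following assumptions are made throughout.
\begin{enumerate}
\item[(A1)] The kernel $\kappa$ is a symmetric Lipschitz density on $\R$ which is positive on $(-1,1)$ and zero elsewhere.
\item[(A2)] The densities $p_j$ are bounded away from zero and infinity on $[0,1]$. The covariance matrix of $X_i$ is nonsingular.
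\item[(A3)] It holds that $h_j=\tau_jh$ with constants $\tau_j>0$, where $h\to0$ and $nh/\log n\to\infty$.
\item[(A4)] Model \eqref{model} holds with some $m=(m_1,\dots,m_d)\in\cA$, and $\E[\eps_i^2\mid X_i]\le\sigma^2<\infty$.
\end{enumerate}
Put $\mu_l=\int z^l\kappa(z)\dd z$ and $\kappa_*=(\mu_4-\mu_2^2)/4>0$. Constants $C$ do not depend on $n$, which is always taken to be large.

On the closed subspace $\cN\cap\cA$ of $(H^2)^d$, the function $R^{1/2}$ is an equivalent norm. Indeed, each $c_j$ is within $CR(c)^{1/2}$ in $H^2$ of a centred affine function $\ell_j$. Then $\ell_+(X_i)$ has variance at most $CR(c)$, which by (A2) bounds the slopes. Hence $R$ has a unique minimizer $m^\circ$ on $m+(\cN\cap\cA)$. Writing $R(\cdot,\cdot)$ for the bilinear form of $R$, we have $R(m^\circ,c)=0$ for $c\in\cN\cap\cA$.

We now recall the estimator. For $u,x\in[0,1]$ let
\[
K_j(u,x)=\frac{\kappa((u-x)/h_j)}{\int_0^1\kappa((u-v)/h_j)\dd v},\qquad \hat p_j(x)=\frac1n\sum_{i=1}^nK_j(X_{ij},x).
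\]
Let $\mathcal H$ be the Hilbert space of functions $v$ on $\{1,\dots,n\}\times[0,1]^d$ with norm
\[
\|v\|_n^2=\frac1n\sum_{i=1}^n\int v(i,x)^2\prod_{j=1}^dK_j(X_{ij},x_j)\dd x .
\]
Up to null elements this is the space of \citet{HMM}. Vectors in $\R^n$ are the elements that do not depend on $x$. A function $\phi$ of the covariates is identified with the vector $(\phi(X_i))_i$.

A pair $f=(a,b)\in L_2[0,1]^2$ of a level and a slope function defines the lines $f[x](u)=a(x)+b(x)(u-x)$. We put $|f|^2=\|a\|^2+h^2\|b\|^2$. In coordinate $j$ the pair stands for the element $(i,x)\mapsto f[x_j](X_{ij})$ of $\mathcal H$. These elements form a space $\mathcal G_j$, and $\Hadd=\mathcal G_1+\dots+\mathcal G_d$. Elements of $\Hadd$ are written as
\begin{equation}\label{norming}
f=f_0+f_1+\dots+f_d,\qquad f_0\in\R,\quad f_j=(a_j,b_j)\in\mathcal G_j,\quad \int a_j\hat p_j=0,
\end{equation}
and we put $|f|^2=f_0^2+\sum_j|f_j|^2$. The estimator is $\hat f=\Pi Y$, where $\Pi$ is the orthogonal projection onto $\Hadd$, and $\hat m_j$ is the level of $\hat f_j$. A shift of the responses affects only $\hat f_0$, so we take $m_0=0$ in all proofs.

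For a pair $f$, consider the mean and the variance of the values that nearby lines predict at $u$:
\[
T_jf(u)=\int f[x](u)K_j(u,x)\dd x,\qquad
V_jf(u)=\frac12\iint\{f[x](u)-f[y](u)\}^2K_j(u,x)K_j(u,y)\dd x\dd y .
\]
Put $J_j(f)=n^{-1}\sum_iV_jf(X_{ij})$. Let $T$ be the orthogonal projection of $\mathcal H$ onto $\R^n$, so that $Tf=f_0+\sum_jT_jf_j$ on $\Hadd$. For fixed $i$ the variables $x_j$ are independent under the product kernel. Therefore
\begin{equation}\label{cross}
\langle v,w\rangle_n=\langle Tv,Tw\rangle_n\quad\text{if $v$ depends only on $(i,x_j)$ and $w$ only on $(i,x_k)$, $k\ne j$.}
\end{equation}
In particular, for $z\in\R^n$ and $f\in\Hadd$,
\begin{equation}\label{pen}
\|z-f\|_n^2=\|z-Tf\|_n^2+J(f),\qquad J(f)=\sum_{j=1}^dJ_j(f_j).
\end{equation}
The penalty $J$ involves the design only through its one-dimensional marginals. This is why we can do without conditions on the joint law.

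To control the marginals let
\[
\eta_n=h^{-1}\max_j\sup_I\Big|\frac1n\#\{i:X_{ij}\in I\}-\int_Ip_j\Big|,
\]
where $I$ runs over the intervals of length at most $2h_j$. Bernstein's inequality on a grid and (A3) give $\eta_n=o_P(1)$. Let $\Omega_n$ be the event that the empirical covariance matrix is at least half the true one and that $\eta_n\le\eta$. The constant $\eta>0$ is chosen so small that every subinterval of $[0,1]$ of length $h_j/12$ then contains between $nh/C$ and $Cnh$ of the $X_{ij}$. We have $P(\Omega_n)\to1$, and \emph{we work on $\Omega_n$ from now on.}

To prove that a quantity is $o_P(1)$ or $O_P(1)$, it suffices to find in each subsequence a further one along which it almost surely tends to zero or is bounded. Along this subsequence we may assume that $\eta_n\to0$, that the empirical law of the $X_i$ converges weakly to the true law, and that finitely many given $o_P(1)$ terms tend to zero. We call such a realization of the design \emph{regular}.

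The next two propositions are proved in Appendix~\ref{app:uni}. The first says that lines with a small penalty are nearly the tangents of one smooth curve. The second gives the limit of the penalty.

\begin{proposition}\label{pr:glue}
\textup{(i)} For $f\in\mathcal G_j$ it holds that $C^{-1}|f|\le\|f\|_n\le C|f|$. The orthogonal projection $L_j$ onto $\mathcal G_j$ maps $z\in\R^n$ to its local linear fit. The level $L_j^0z(x)$ of this fit, and $h$ times its slope, have the form
\[
\frac1n\sum_{i=1}^n\{\alpha+\beta(X_{ij}-x)/h\}K_j(X_{ij},x)z_i,
\]
where $\alpha,\beta$ depend only on $x$ and the design and are bounded by $C$.

\textup{(ii)} There is a linear map $W_j$ from pairs to $H^2$ such that, for $f=(a,b)$ and $g=W_jf$,
\[
\|a-g\|^2+h^2\|b-g'\|^2+h^4\|g''\|^2+\|T_jf-g\|_n^2+h\|T_jf-g\|_\infty^2\le CJ_j(f).
\]
\end{proposition}

\begin{proposition}\label{pr:limit}
\textup{(i)} For a regular design, let $f^n$ be pairs with $J_j(f^n)=O(h^4)$ and $W_jf^n\to g$ weakly in $H^2$. Then $\liminf h_j^{-4}J_j(f^n)\ge\kappa_*\int(g'')^2p_j$.

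\textup{(ii)} For $g\in H^2$ the pairs $f^n=(g+\frac12\mu_2h_j^2g'',\,g')$ satisfy $\|T_jf^n-g\|_n=o_P(h^2)$ and $h_j^{-4}J_j(f^n)=\kappa_*\int(g'')^2p_j+o_P(1)$.
\end{proposition}

\section{Existence and stability of the estimator, speed of the algorithm}\label{sec:alg}

For $f\in\Hadd$ put $Wf=(W_1f_1,\dots,W_df_d)$. We begin with a quantitative version of Lemmas 1 and 2 of \citet{HMM}.

\begin{lemma}\label{le:coer}
For all $f$ of the form \eqref{norming},
\[
|f|^2+\|Wf\|_{H^2}^2\le C\{\|Tf\|_n^2+h^{-4}J(f)\}\le Ch^{-4}\|f\|_n^2 .
\]
In particular, $\Hadd$ is closed, the representation \eqref{norming} is unique, and the estimator is well defined.
\end{lemma}

\begin{proof}
Let $s^2$ be the term in braces, let $g=Wf$, and let $\ell_j$ be the tangent of $g_j$ at $0$. Proposition~\ref{pr:glue} gives $\|g_j-\ell_j\|_{H^2}\le Cs$ and $\|f_0+\ell_+\|_n\le Cs$. By the bound on the empirical covariance matrix, the slopes of the $\ell_j$ are bounded by $Cs$. Since $\hat p_j$ is a bounded density and $\int a_j\hat p_j=0$, we have $|\int g_j\hat p_j|\le C\|g_j-a_j\|\le Cs$. This bounds the intercepts of the $\ell_j$, and then $f_0$. The bound for $|f_j|$ follows from Proposition~\ref{pr:glue}(ii), and the second inequality from \eqref{pen}.
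\end{proof}

\begin{lemma}\label{le:gamma}
Let $g\in\cA$.
\begin{enumerate}
\item[(i)] For a regular design, let $f^n\in\Hadd$ satisfy $\|g_+-f^n\|_n=O(h^2)$. Then along a subsequence $f_0^n\to0$, $Wf^n$ converges weakly in $(H^2)^d$ and uniformly to some $\bar g\in g+(\cN\cap\cA)$, and $\liminf h^{-4}J(f^n)\ge\kappa_*R(\bar g)$.
\item[(ii)] There are $f^n\in\Hadd$ with $h^{-4}\|g_+-f^n\|_n^2=\kappa_*R(g)+o_P(1)$ whose levels satisfy $\|a_j^n-g_j\|=o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a regular design $\hat p_j$ is bounded and converges to $p_j$ weakly as a measure, and hence weakly in $L_2$.

(i) By \eqref{pen} and Lemma~\ref{le:coer}, $f_0^n$ and $Wf^n$ are bounded. Let $\bar g_0$ and $\bar g$ be their weak limits along a subsequence. The convergence is uniform, since $H^2$ is compactly embedded in $C[0,1]$. By Proposition~\ref{pr:glue} we have $a_j^n\to\bar g_j$ in $L_2$, so that $\int\bar g_jp_j=0$. We also have $\|g_+-\bar g_0-\bar g_+\|_n\to0$. These functions are continuous, so $g_+=\bar g_0+\bar g_+$ almost surely under the law of $X_i$. Taking expectations gives $\bar g_0=0$. The last claim is Proposition~\ref{pr:limit}(i).

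(ii) Add the pairs of Proposition~\ref{pr:limit}(ii) and use \eqref{pen}. The constants needed for the norming \eqref{norming} are $o_P(1)$.
\end{proof}

Algorithm 1 of \citet{HMM} splits $\Hadd$ into subspaces $\mathcal H_0,\dots,\mathcal H_{2d}$, namely the constants, the $d$ spaces of centred levels and the $d$ spaces of slopes. It minimizes $\|Y-f\|_n$ over these in turn. If $\mathcal P_k$ is the orthogonal projection onto $\mathcal H_k$, one cycle applies $Q=(I-\mathcal P_{2d})\cdots(I-\mathcal P_0)$ to the difference between the iterate and $\hat f$. Let $r_n$ be the smallest $r$ such that $Q^r$ has norm at most $1/2$ on $\Hadd$. Thus $r_n$ is the number of cycles needed to halve the error for all starting values.

\begin{theorem}\label{th:alg}
Make assumptions \textup{(A1)--(A3)}. With probability tending to one, $r_n\le Ch^{-4}$. If $\cN\cap\cA\ne\{0\}$, then also $r_n\ge C^{-1}h^{-4}$ with probability tending to one. Otherwise $r_n=o_P(h^{-4})$.
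\end{theorem}

\begin{remark}
For $h\asymp n^{-1/5}$, a single smooth relation between the covariates thus raises $r_n$ to the order $n^{4/5}$, and no dependence allowed by (A2) is worse. Estimates like \eqref{rn} below are known in the theory of alternating projections, see e.g.\ \citet{BGM}. We include the short argument.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
By Lemma~\ref{le:coer} the sum map $S:\prod_k\mathcal H_k\to\Hadd$ is an isomorphism. Hence $S^*S$ and $SS^*=\sum_k\mathcal P_k$ have the same spectrum. Let $\lambda$ be its minimum. By Proposition~\ref{pr:glue}(i), $\lambda$ equals $\inf_f\|f\|_n^2/|f|^2$ up to constant factors. We claim that
\begin{equation}\label{rn}
1/(8\lambda)\le r_n\le C/\lambda .
\end{equation}
For $u\in\Hadd$ put $u_0=u$, $e_k=\mathcal P_ku_k$ and $u_{k+1}=u_k-e_k$. Then $D(u):=\|u\|_n^2-\|Qu\|_n^2=\sum_k\|e_k\|_n^2$. From $\mathcal P_ku=\mathcal P_k(e_0+\dots+e_k)$ we get
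\[
\lambda\|u\|_n^2\le\sum_k\|\mathcal P_ku\|_n^2\le(2d+1)^2D(u),
\]
which gives the upper bound. Next take a unit vector $v$ with $\sum_k\|\mathcal P_kv\|_n^2\le2\lambda$. Then $\langle u-Qu,v\rangle_n=\sum_k\langle e_k,\mathcal P_kv\rangle_n\le\{2\lambda D(u)\}^{1/2}$. Summation over $u=v,Qv,\dots,Q^{r-1}v$ yields $1-\langle Q^rv,v\rangle_n\le(2\lambda r)^{1/2}$, which gives the lower bound.

Lemma~\ref{le:coer} shows that $\lambda\ge h^4/C$. If $0\ne g\in\cN\cap\cA$, Lemma~\ref{le:gamma}(ii) shows that $\lambda\le Ch^4$ with probability tending to one. Finally let $\cN\cap\cA=\{0\}$. For a regular design suppose that $|f^n|=1$ and $\|f^n\|_n=O(h^2)$ along a subsequence. By Lemma~\ref{le:gamma}(i) with $g=0$ and Proposition~\ref{pr:glue}(ii), $|f^n|\to0$ along a further subsequence. This contradiction shows that $\lambda/h^4\to\infty$.
\end{proof}

\section{Asymptotic properties under arbitrary dependence}\label{sec:asymp}

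By \eqref{cross} the estimator solves the backfitting equations
\begin{equation}\label{back}
\hat f_0+\hat f_j=L_j\Big(Y-\sum_{k\ne j}T_k\hat f_k\Big).
\end{equation}
We use the continuous version of $\hat m_j$ given by the right hand side. We first state and discuss the two main results. Their proofs are given afterwards through a series of lemmas.

\begin{theorem}\label{th:cons}
Make assumptions \textup{(A1)--(A4)}.
\begin{enumerate}
\item[(i)] It holds that $\|m_0+m_+-\hat f\|_n^2=O_P(h^4+(nh)^{-1})$. If $\liminf nh^4>0$, then
\[
\max_{1\le j\le d}\ \sup_{0\le x\le1}|\hat m_j(x)-m_j^\circ(x)|=o_P(1).
\]
\item[(ii)] If $\liminf nh^4=0$, there is a law of $X_i$ which satisfies \textup{(A2)}, has a Lebesgue density and has $\cN=\{0\}$, and for which the following holds. If the $Y_i$ are standard normal and independent of the covariates, then $\|\hat m_2\|\to\infty$ in probability along a subsequence.
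\end{enumerate}
\end{theorem}

For the limit distribution we add two assumptions. The first is the compactness condition of \citet{BF}.
\begin{enumerate}
\item[(A5)] For $j\ne k$ the operator $\phi\mapsto\E[\phi(X_{ik})\mid X_{ij}=\cdot\,]$ is compact on $L_2[0,1]$.
\item[(A6)] The $p_j$ are in $C^1[0,1]$. The $m_j$ and the components of all $c\in\cN$ are in $C^3[0,1]$. Furthermore, $\E[\eps_i^2\mid X_i]=\sigma^2>0$, $\E[|\eps_i|^{5/2}\mid X_i]\le C$ and $h=n^{-1/5}$.
\end{enumerate}
Every $c\in\cN$ solves $c_j=-\sum_{k\ne j}\E[c_k(X_{ik})\mid X_{ij}=\cdot\,]$. Hence $\cN$ has finite dimension under (A5). Let $c^1,\dots,c^q$ be a basis that is orthonormal with respect to $R$.

The limit involves the boundary form
\[
B(g,c)=\sum_{j=1}^d\tau_j^5\{(g_j''c_j''p_j)(0)+(g_j''c_j''p_j)(1)\}
\]
and two constants of the kernel. For $s,t\ge0$ let $\bar\kappa(t,s)=\kappa(t-s)/\int_0^\infty\kappa(t-r)\dd r$. Let $\pi_s(t)$ be the residual of $t^2/2$ after projection onto the affine functions in $L_2([0,\infty),\bar\kappa(t,s)\dd t)$. For $s\ge2$ it equals $\pi(t-s)$, where $\pi(z)=(z^2-\mu_2)/2$. Put
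\[
\omega(t)=\int_0^\infty\pi_s(t)\bar\kappa(t,s)\dd s,\qquad
\kappa_v=\int_0^\infty\omega^2,\qquad
\kappa_b=\int_0^2\Big\{\int_0^\infty\pi_s(t)^2\bar\kappa(t,s)\dd t-\kappa_*\Big\}\dd s .
\]
The function $\omega$ is bounded and vanishes for $t\ge3$. Finally, let $\tilde m_j$ be the oracle estimator of $m_j^\circ$, that is, $L_j^0(m_j^\circ+\eps)$ centred with respect to $\hat p_j$.

\begin{theorem}\label{th:clt}
Make assumptions \textup{(A1)--(A6)}. There is a random element $\hat c=\sum_l\hat\theta_lc^l$ of $\cN$ such that, for $j=1,\dots,d$,
\[
\|\hat m_j-\tilde m_j-\hat c_j\|=o_P(n^{-2/5}),\qquad \|\hat m_j-m_j^\circ-\hat c_j\|_\infty=o_P(n^{-1/5}).
\]
The vector $n^{1/5}\hat\theta$ is asymptotically normal with mean and covariance matrix
\[
-\frac{\kappa_b}{\kappa_*}\big(B(m^\circ,c^l)\big)_{l}\qquad\text{and}\qquad\frac{\sigma^2\kappa_v}{\kappa_*^2}\big(B(c^l,c^{l'})\big)_{l,l'} .
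\]
It holds that $\kappa_v>0$ for every kernel satisfying \textup{(A1)}.
\end{theorem}

Thus $n^{1/5}(\hat m_j-m_j^\circ)_j$ converges in $C[0,1]^d$ to a Gaussian element of $\cN$. The rate $n^{-1/5}$ is exact as soon as a component of some $c\in\cN$ has nonzero curvature at an end point. One can see the reason by integrating the equation $R(m^\circ,c)=0$ by parts: it involves the derivatives of the components at the end points, and derivatives are estimated at the rate $n^{-1/5}$. We do not obtain a rate for the components without (A5).

\begin{remark}
Let $X_i$ be uniform on the unit sphere in $\R^3$. The marginals are uniform on $[-1,1]$, and the Legendre polynomials satisfy $\E[P_l(X_{ik})\mid X_{ij}]=P_l(0)P_l(X_{ij})$ for $j\ne k$. Since $P_l(0)\to0$, (A5) holds. The correlation matrix of $(P_l(X_{ij}))_j$ has eigenvalues $1+2P_l(0)$ and $1-P_l(0)$, so for $l\ge1$ it is singular only if $l=2$. Hence $\cN$ is spanned by the tuple $c$ with $c_j(x)=x^2-1/3$, and $B(c,c)>0$. If $\E[Y_i\mid X_i]=X_{i1}^2$, then
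\[
m^\circ=(c_1,0,0)-\frac{h_1^4}{h_1^4+h_2^4+h_3^4}\,(c_1,c_2,c_3).
\]
In the classical theory the leading bias of $\hat m_1$ does not depend on $h_2$ and $h_3$. Here even its limit does.
\end{remark}

\begin{remark}
Concurvity is compatible with continuous bivariate densities of full support. Let $U$ be uniform on $\{u\in[0,1]^4:\sum_ju_j=2\}$. Its bivariate densities are $\frac32(1-|1-u-v|)$ and its marginal densities are $\frac32(\frac12+u-u^2)$. The covariates $e^{U_j}$ satisfy no linear relation, but the tuple with components $\log x-1/2$ lies in $\cN$. This design meets the stated conditions of Theorem 1 in \citet{HMM}. Identifiability therefore has to be added to the hypotheses of that theorem.
\end{remark}

We turn to the proof of Theorem~\ref{th:cons}(i). Part (ii) is proved in Appendix~\ref{app:counter}. The following lemma handles both the bias and the variance.

\begin{lemma}\label{le:select}
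Let $g\in\cA$ and let $\Lambda$ be a bounded linear functional on $(H^2)^d$. Let $f^n$ minimize $F_n(f)=h^{-4}\|g_+-f\|_n^2-2\Lambda(Wf)$ over $\Hadd$, and let $g^*$ be the unique minimizer of $F=\kappa_*R-2\Lambda$ over $g+(\cN\cap\cA)$. Then $\|W_jf_j^n-g_j^*\|_\infty=o_P(1)$ for all $j$, and $\|g_+-Tf^n\|_n=o_P(h^2)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:gamma}(ii) to $g^*$ and pass to a regular design. By Proposition~\ref{pr:glue}(ii), $W$ maps the resulting elements to a sequence that converges weakly to $g^*$. Hence $\limsup F_n(f^n)\le F(g^*)$. Put $s=h^{-2}\|g_+-f^n\|_n$. Lemma~\ref{le:coer} gives $|\Lambda(Wf^n)|\le C(1+s)$, so $s^2\le C(1+s)$ and $s$ is bounded. By Lemma~\ref{le:gamma}(i) and \eqref{pen}, every subsequence has a further one along which $Wf^n$ has a limit $\bar g\in g+(\cN\cap\cA)$ and
\[
\limsup h^{-4}\|g_+-Tf^n\|_n^2+F(\bar g)\le F(g^*).
\]
It follows that $\bar g=g^*$ and that the first term vanishes.
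\end{proof}

We also need some bounds for the univariate smoother. It reproduces affine functions, so the weights in Proposition~\ref{pr:glue}(i) show that $L_j^0\phi\to\phi$ uniformly for continuous $\phi$, and that
\begin{equation}\label{ll}
\|L_j^0\phi-\phi\|_\infty+|L_j\phi-(\phi,\phi')|\le Ch^2\|\phi''\|_\infty,\qquad |L_j\eps|=O_P((nh)^{-1/2}).
\end{equation}
The weights have a bounded absolute sum. As functions of $X_{ij}$ they have supremum and total variation at most $C/(nh)$. Summation by parts and Kolmogorov's maximal inequality, conditionally on the design, give $\|L_j^0\eps\|_\infty=O_P(n^{-1/2}h^{-1})$. Hence \eqref{back} yields, for any tuple $g$ with $g_+=m_+$ at the design points,
\begin{equation}\label{sup}
\|\hat m_j-g_j\|_\infty\le|\hat f_0|+\|L_j^0g_j-g_j\|_\infty+C\sum_k\|T_k\hat f_k-g_k\|_\infty+O_P(n^{-1/2}h^{-1}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:cons}(i)]
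Write $\hat f=\Pi m_++\Pi\eps$, and let $\E_X$ denote expectation given the design. Lemma~\ref{le:gamma}(ii) gives $\|m_+-\Pi m_+\|_n^2=O_P(h^4)$. For an orthonormal basis $(v_l)$ of $\Hadd$,
\[
\E_X\|\Pi\eps\|_n^2=\sum_l\E_X\langle\eps,Tv_l\rangle_n^2\le\frac{\sigma^2}n\sum_l\|Tv_l\|_n^2 .
\]
Let $\mathcal S\subseteq\R^n$ be the space of additive functions that are piecewise linear on the grid of mesh $1/\lceil1/h\rceil$. Let $Af\in\mathcal S$ be obtained from $f_0+(Wf)_+$ by interpolating each component. The interpolation error of $\phi\in H^2$ is at most $h^{3/2}\|\phi''\|$. Proposition~\ref{pr:glue}(ii) thus shows that each functional $f\mapsto(Tf-Af)(X_i)$ has squared norm at most $C/h$ on $\Hadd$. Splitting $Tv_l$ into its projection onto $\mathcal S$ and the remainder, we obtain
\[
\sum_l\|Tv_l\|_n^2\le\dim\mathcal S+\sum_l\|Tv_l-Av_l\|_n^2\le C/h .
\]
This proves the first claim.

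Lemma~\ref{le:select} with $g=m$ and $\Lambda=0$ shows that $W\Pi m_+\to m^\circ$ uniformly, in probability. Next apply the lemma with $g=0$ and arbitrary $\Lambda$. The minimizer $v$ satisfies $\langle v,f\rangle_n=h^4\Lambda(Wf)$ for $f\in\Hadd$. Hence $\|v\|_n\le Ch^2\|\Lambda\|$ by Lemma~\ref{le:coer}, and $\Lambda(W\Pi\eps)=h^{-4}\langle Tv,\eps\rangle_n$. It follows that
\[
nh^4\,\E_X\Lambda(W\Pi\eps)^2\le\sigma^2h^{-4}\|Tv\|_n^2 .
\]
The right hand side is bounded by $C\|\Lambda\|^2$, and it is $o_P(1)$ by Lemma~\ref{le:select}. Let $\Lambda_1,\Lambda_2,\dots$ be the coordinate functionals of an orthonormal basis of $(H^1)^d$. The embedding of $H^2$ in $H^1$ is Hilbert--Schmidt, so $\sum_l\|\Lambda_l\|^2<\infty$. Dominated convergence gives
\[
\E\big[1_{\Omega_n}\|W\Pi\eps\|_{H^1}^2\big]=o(1/(nh^4)).
\]
If $\liminf nh^4>0$, we conclude that $\|W_j\hat f_j-m_j^\circ\|_\infty=o_P(1)$. By the first claim and \eqref{pen},
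\[
\|T_j\hat f_j-W_j\hat f_j\|_\infty^2\le Ch^{-1}J(\hat f)=O_P(h^3+(nh^2)^{-1})=o_P(1).
\]
Since $\|m_+-T\hat f\|_n=o_P(1)$, we also get $\hat f_0=o_P(1)$. Now use \eqref{sup} with $g=m^\circ$.
\end{proof}

For the rest of this section we assume (A1)--(A6). We use (A5) in the following form:
\begin{equation}\label{compact}
\E[\phi_n(X_{ij})\psi_n(X_{ik})]\to0\quad\text{if $j\ne k$, $\phi_n\to0$ weakly in $L_2$ and $\|\psi_n\|\le C$.}
\end{equation}
For $f\in\Hadd$ let $\chi(f)$ be the orthogonal projection of the levels $(a_1,\dots,a_d)$ onto $\cN$ in $\prod_jL_2(p_j)$. It does not depend on how the levels are centred. Let $M$ be the orthogonal projection of $\mathcal H$ onto $\mathcal M=\{f\in\Hadd:\chi(f)=0\}$. The next lemma shows that the problem is well conditioned on $\mathcal M$.

\begin{lemma}\label{le:stable}
\textup{(i)} For $j\ne k$, uniformly over $f_j\in\mathcal G_j$ and $f_k\in\mathcal G_k$ with $|f_j|,|f_k|\le1$,
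\[
\langle f_j,f_k\rangle_n=\E[a_j(X_{ij})a_k(X_{ik})]+o_P(1).
\]
\textup{(ii)} Uniformly over $v\in\mathcal H$ it holds that $|Mv|\le O_P(1)\sum_k\|L_kv\|_n$.
\end{lemma}

\begin{proof}
(i) With respect to $|\cdot|$, the functional $f\mapsto T_jf(u)$ has norm at most $Ch^{-1/2}$. So the form $\langle T_jf_j,T_kf_k\rangle_n$ is an average of i.i.d.\ forms of Hilbert--Schmidt norm at most $C/h$. It differs from its mean by $O_P(n^{-1/2}h^{-1})=o_P(1)$ in norm. This is also true for $j=k$. Furthermore, $\|T_jf\|\le C|f|$. If $|f^n|\le1$, then $T_jf^n-a^n\to0$ weakly in $L_2$, as one sees by testing with smooth functions of compact support in $(0,1)$ and using $\mu_1=0$. Now apply \eqref{cross} and \eqref{compact}.

(ii) We first show that $|f|\le O_P(1)\|f\|_n$ on $\mathcal M$. For a regular design suppose that $f^n\in\mathcal M$, $|f^n|=1$ and $\|f^n\|_n\to0$. Along a subsequence $f_0^n\to a_0$, and $a_j^n\to a_j$ weakly. Part (i), applied to $(a_j^n,0)$ and the constant $1$, shows that $\int a_jp_j=0$. It then gives
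\[
\|f^n\|_n^2=a_0^2+\sum_j\|f_j^n\|_n^2+\sum_{j\ne k}\E[a_j(X_{ij})a_k(X_{ik})]+o(1).
\]
By the proof of (i), $\liminf\|f_j^n\|_n^2\ge\liminf\|T_jf_j^n\|_n^2\ge\int a_j^2p_j$. Thus $a_0^2+\E a_+(X_i)^2=0$, so $a_0=0$ and $a\in\cN$. Since $\chi(f^n)=0$, we get $a=0$. The display now shows that $\|f_j^n\|_n\to0$ for all $j$, which contradicts $|f^n|=1$.

Finally, for $f=Mv$ we have $\|f\|_n^2=\langle v,f\rangle_n\le C|f|\sum_k\|L_kv\|_n$.
\end{proof}

For a univariate function $\phi$ let $\rho_j\phi=\phi-L_j\phi\in\mathcal H$ be its local linear residual in coordinate $j$, and put
\[
\psi_j(\phi)(u)=h^{-5/2}h_j^2\{\phi''(0)\omega(u/h_j)+\phi''(1)\omega((1-u)/h_j)\}.
\]
The functions $\psi_j(\phi)$ and $|\psi_j(\phi)|$ are bounded in $L_2$ and tend to zero weakly. The following expansions are proved in Appendix~\ref{app:uni}.

\begin{proposition}\label{pr:res}
For $\phi,\gamma\in C^3[0,1]$ it holds that $\|T\rho_j\phi-h^{5/2}\psi_j(\phi)\|_n=O_P(h^3)$ and
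\[
\langle\rho_j\phi,\rho_j\gamma\rangle_n=h_j^4\kappa_*\int\phi''\gamma''p_j+h_j^5\kappa_b\{(\phi''\gamma''p_j)(0)+(\phi''\gamma''p_j)(1)\}+o_P(h^5).
\]
Furthermore, $\int_0^\infty t\,\omega(t)\dd t=-\kappa_*$. In particular, $\kappa_v>0$.
\end{proposition}

For a tuple $g$ put $Lg=\sum_jL_jg_j$, $\rho(g)=g_+-Lg=\sum_j\rho_jg_j$ and $\psi(g)(u)=\sum_j\psi_j(g_j)(u_j)$.

\begin{lemma}\label{le:res}
For tuples $g,c$ of $C^3$ functions it holds that $|M\rho(g)|=o_P(h^{5/2})$ and
\[
\langle\rho(g),(I-M)\rho(c)\rangle_n=h^4\kappa_*R(g,c)+h^5\kappa_bB(g,c)+o_P(h^5).
\]
\end{lemma}

\begin{proof}
We have $L_k\rho_kg_k=0$. For $j\ne k$, \eqref{cross} gives $L_k\rho_jg_j=L_kT\rho_jg_j$. The functional $f\mapsto\langle\psi_j(g_j),T_kf\rangle_n$ on pairs is an average of i.i.d.\ functionals. Its mean has norm $o(1)$ by \eqref{compact}, and it differs from its mean by $O_P((nh)^{-1/2})$. Thus $\|L_k\psi_j(g_j)\|_n=o_P(1)$. Proposition~\ref{pr:res} and Lemma~\ref{le:stable}(ii) give the first claim. Since $\|f\|_n\le C|f|$ on $\Hadd$, we may therefore drop $M$ from the second claim. For $j\ne k$,
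\[
\langle\rho_jg_j,\rho_kc_k\rangle_n=h^5\langle\psi_j(g_j),\psi_k(c_k)\rangle_n+o_P(h^5)=o_P(h^5),
\]
by Markov's inequality and \eqref{compact} applied to the absolute values. The terms with $j=k$ are given by Proposition~\ref{pr:res}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
By \eqref{ll} the map $c\mapsto\chi(Lc)$ tends to the identity on $\cN$. So there is a unique $\hat c\in\cN$ with $w:=\hat f-L(m^\circ+\hat c)\in\mathcal M$. The residual
\[
Y-\hat f=\eps+\rho(m^\circ+\hat c)-w
\]
is orthogonal to $\Hadd$. This space contains $\mathcal M$, and it contains $\rho(c)=-Lc$ for $c\in\cN$. Hence
\begin{equation}\label{normal}
w=M\{\eps+\rho(m^\circ+\hat c)\},\qquad\langle\eps+\rho(m^\circ+\hat c),(I-M)\rho(c)\rangle_n=0\quad(c\in\cN).
\end{equation}
The vector $T(I-M)\rho(c)-h^{5/2}\psi(c)$ depends only on the design and has norm $o_P(h^{5/2})$. As $h^{5/2}=n^{-1/2}$, we get
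\[
h^{-5}\langle\eps,(I-M)\rho(c)\rangle_n=Z_n(c)+o_P(1),\qquad Z_n(c)=n^{-1/2}\sum_{i=1}^n\eps_i\psi(c)(X_i).
\]
By \eqref{compact} the variance of $Z_n(c)$ tends to $\sigma^2\kappa_vB(c,c)$. Since $\|\psi(c)\|_\infty=O(h^{-1/2})$, the Lyapunov sum of order $5/2$ is $O((nh)^{-1/4})$. Thus $Z_n(c)$ is asymptotically normal for every $c\in\cN$, and by linearity the $Z_n(c^l)$ are jointly asymptotically normal. By Lemma~\ref{le:res} and $R(m^\circ,c^l)=0$, the second equation in \eqref{normal} reads
\[
\{\kappa_*I+o_P(1)\}\,h^{-1}\hat\theta=-\big(Z_n(c^l)+\kappa_bB(m^\circ,c^l)\big)_l+o_P(1).
\]
This gives the limit law of $\hat\theta$.

We now compare $w$ with $u=\sum_jL_j\eps$. By \eqref{ll}, $|L_j\eps|=O_P(h^2)$. For bounded $\phi$ the form of the weights gives $\int\phi\,L_j^0\eps=O_P(n^{-1/2})=o_P(h^2)$. By approximation with operators of finite rank, every compact operator therefore maps $L_j^0\eps$ to a term of order $o_P(h^2)$. This has two consequences. First, Lemma~\ref{le:stable}(i) shows that $L_k(\eps-u)=-\sum_{j\ne k}L_kL_j\eps$ has norm $o_P(h^2)$. Second, $\chi(u)=o_P(h^2)$, so $u-Lc\in\mathcal M$ for some $c\in\cN$ of order $o_P(h^2)$. With this $c$,
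\[
w-u=M\rho(m^\circ+\hat c)+M(\eps-u)+MLc-Lc .
\]
Lemmas~\ref{le:stable}(ii) and~\ref{le:res} give $|w-u|=o_P(h^2)$, that is,
\begin{equation}\label{final}
\Big|\hat f-\sum_jL_j(m_j^\circ+\hat c_j+\eps)\Big|=o_P(h^2).
\end{equation}

For $\phi\in C^2[0,1]$ with $\int\phi p_j=0$, the variable $\int\phi\hat p_j$ has mean $O(h^2)$ and variance $O(1/n)$, so it is $O_P(h^2)$. Since $\hat\theta=O_P(h)$, the centred version of $L_j^0\hat c_j$ equals $\hat c_j+O_P(h^3)$. Thus \eqref{final} gives the first expansion of the theorem. With $g=m^\circ+\hat c$ it also gives $|\hat f_0|+\sum_k|\hat f_k-(g_k,g_k')|=O_P(h^2)$. As $\|T_kf\|_\infty\le Ch^{-1/2}|f|$, we get $\|T_k\hat f_k-g_k\|_\infty=O_P(h^{3/2})$. Now \eqref{sup} shows that $\|\hat m_j-g_j\|_\infty=O_P(h^{3/2})$, which implies the second expansion.
\end{proof}

\appendix

\section{Proofs of Propositions \ref{pr:glue}--\ref{pr:res}}\label{app:uni}

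In this appendix the coordinate $j$ is fixed. We drop it from the notation and write $h$ for $h_j$. For an affine function $\ell$ put $|\ell|_x^2=\ell(x)^2+h^2(\ell')^2$.

\begin{proof}[Proof of Proposition~\ref{pr:glue}]
Let $|x-y|\le h$. There is a subinterval of $[0,1]$ of length $h/4$ on which $K(\cdot,x)$ and $K(\cdot,y)$ are both at least $1/(Ch)$. Its first and its last third each contain at least $nh/C$ observations. For $u$ in the first and $v$ in the last third, $\ell(u)^2+\ell(v)^2\ge|\ell|_y^2/C$. Hence
\begin{equation}\label{local}
\frac1n\sum_i\ell(X_i)^2K(X_i,x)K(X_i,y)\ge\frac{|\ell|_y^2}{Ch}.
\end{equation}
Taking $y=x$ and using $K\le C/h$, we see that $n^{-1}\sum_i\ell(X_i)^2K(X_i,x)$ lies between $|\ell|_x^2/C$ and $C|\ell|_x^2$. Integration over $x$ gives the norm equivalence in (i). Solving the least squares problem for each $x$ gives the rest of (i).

For (ii) let $\zeta(u,x)$ be defined like $K(u,x)$, but with a smooth symmetric density supported in $[-1,1]$. Then $\int\zeta(u,x)\dd x=1$ and $|\partial_u^l\zeta|\le Ch^{-1-l}$ for $l\le2$. Put
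\[
g(u)=Wf(u)=\int\zeta(u,x)f[x](u)\dd x,\qquad e=(a-g)^2+h^2(b-g')^2+h^4(g'')^2 .
\]
For fixed $y$ we have $g(u)-f[y](u)=\int\zeta(u,x)(f[x]-f[y])(u)\dd x$. We differentiate this up to twice in $u$ and set $u=y$. This gives
\[
e(y)\le Ch^{-1}\int_{|x-y|\le h}|f[x]-f[y]|_y^2\dd x .
\]
By \eqref{local} it follows that $\int e\le CJ(f)$. For $x=u-hz$ with $|z|\le1$, Taylor's formula gives
\begin{equation}\label{taylor}
f[x](u)-g(u)=(a-g)(x)+hz\,(b-g')(x)-h^2z^2\int_0^1t\,g''(u-thz)\dd t .
\end{equation}
Hence $(Tf-g)(u)^2\le Ch^{-1}\int_{|v-u|\le h}e(v)\dd v$. This implies $h\|Tf-g\|_\infty^2\le C\int e$. Since an interval of length $2h$ contains at most $Cnh$ observations, it also implies $\|Tf-g\|_n^2\le C\int e$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:limit}]
(i) We first replace $J(f)$ by $\bar J(f)=\int Vf\,p$. For $|x-y|\le2h$ the function $\ell^2K(\cdot,x)K(\cdot,y)$ is supported in an interval of length $2h$. Its supremum and total variation are at most $Ch^{-2}|\ell|_y^2$. So its empirical and true means differ by at most $C\eta_nh^{-1}|\ell|_y^2$. Comparing the lines with the tangents of $Wf$ gives
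\[
|f[x]-f[y]|_y^2\le C\Big\{e(x)+e(y)+h^{-1}\int_{|v-y|\le2h}e(v)\dd v\Big\}.
\]
By integration over $x$ and $y$ we get $|J(f)-\bar J(f)|\le C\eta_n\int e\le C\eta_nJ(f)$.

Now put $g_n=Wf^n$. The functions $h^{-2}(a^n-g_n)$ and $h^{-1}(b^n-g_n')$ are bounded in $L_2$. Pass to a subsequence that attains the lower limit and along which they have weak limits $\alpha$ and $\beta$. Fix $0<\delta<1/2$. By \eqref{taylor},
\[
G_n(u,z):=h^{-2}\{f^n[u-hz](u)-g_n(u)\}\to\alpha(u)+z\beta(u)-\tfrac12z^2g''(u)
\]
weakly in $L_2([\delta,1-\delta]\times[-1,1])$. If $Z$ has density $\kappa$, then for $h\le\delta$
\[
h^{-4}\bar J(f^n)\ge\int_\delta^{1-\delta}\operatorname{Var}G_n(u,Z)\,p(u)\dd u .
\]
The right hand side is a continuous convex functional of $G_n$, and so it is weakly lower semicontinuous. At the limit the variance equals $\mu_2\beta(u)^2+\kappa_*g''(u)^2$. Let $\delta\to0$.

(ii) Formula \eqref{taylor} holds for every $g\in H^2$. For the given pairs it reads
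\[
h^{-2}\{f^n[u-hz](u)-g(u)\}=\tfrac12\mu_2g''(u-hz)-z^2\int_0^1t\,g''(u-thz)\dd t .
\]
Extend $g''$ by zero. By continuity of translations, the right hand side converges in $L_2([0,1]\times[-1,1])$ to $\frac12(\mu_2-z^2)g''(u)$. Under $K(u,x)\dd x$ the variable $z$ has density at most $2\kappa$, and density $\kappa$ if $h\le u\le1-h$. Thus $h^{-2}(Tf^n-g)\to0$ in $L_2$ and $h^{-4}Vf^n\to\kappa_*(g'')^2$ in $L_1$. These functions are deterministic. Markov's inequality and the law of large numbers complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:res}]
Let $\hat\nu_x$ be the measure with mass $n^{-1}K(X_i,x)$ at $(X_i-x)/h$, and let $\nu_x$ be its expectation. The empirical distribution function has uniform error $O_P(n^{-1/2})$. By integration by parts, the moments of $\hat\nu_x$ and $\nu_x$ up to order six therefore differ by $O_P(n^{-1/2}h^{-1})=o_P(h)$, uniformly in $x$. Let $r_{l,x}$ be the residual of $z^l/l!$ after projection onto the affine functions in $L_2(\nu_x)$. Taylor expansion shows that, uniformly over $x$ and $u=x+hz$ in $[0,1]$ with $|z|\le1$,
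\begin{equation}\label{resid}
\phi(u)-(L\phi)[x](u)=h^2\phi''(x)r_{2,x}(z)+h^3\phi'''(x)r_{3,x}(z)+o_P(h^3).
\end{equation}
Hence
\[
\langle\rho\phi,\rho\gamma\rangle_n=\int_0^1\Big\{h^4\phi''\gamma''\int r_{2,x}^2\dd\nu_x+h^5(\phi''\gamma'''+\phi'''\gamma'')\int r_{2,x}r_{3,x}\dd\nu_x\Big\}\dd x+o_P(h^5).
\]

For $2h\le x\le1-2h$ the density of $\nu_x$ is $\kappa(z)\{p(x)+hp'(x)z+o(h)\}$. Then $\pi-r_{2,x}$ is affine, of order $h$, and orthogonal to $r_{2,x}$. By the symmetry of $\kappa$,
\[
\int r_{2,x}^2\dd\nu_x=\int\pi^2\dd\nu_x+O(h^2)=\kappa_*p(x)+o(h),\qquad\int r_{2,x}r_{3,x}\dd\nu_x=O(h).
\]
For $x=hs$ with $s\le4$ the density of $\nu_x$ is $\{p(0)+O(h)\}\bar\kappa(s+z,s)$ on $z\ge-s$, so that $r_{2,x}(z)=\pi_s(s+z)+O(h)$. The right end point is treated by reflection. This gives the expansion of the inner product.

Next integrate \eqref{resid} against $K(u,x)\dd x$. For $3h\le u\le1-3h$ the result is $O_P(h^3)$, because $\int\pi\kappa=0$. For $u=ht$ with $t\le3$ it is $h^2\phi''(0)\omega(t)+O_P(h^3)$, and likewise at the right end point. These bounds are uniform in $u$, which proves the claim on $T\rho\phi$.

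Finally, write $\int_0^3t\,\omega(t)\dd t=\int_0^4\int_0^3t\,\pi_s(t)\bar\kappa(t,s)\dd t\dd s$. For $s\le2$ the inner integral vanishes by orthogonality. With $z=t-s$, the remaining part equals
\[
\int_{-1}^1\pi(z)\kappa(z)\int_2^{3-z}(s+z)\dd s\dd z=\int_{-1}^1\pi(z)\kappa(z)\frac{9-(2+z)^2}2\dd z=-\kappa_* .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:cons}(ii)}\label{app:counter}

We place the first two covariates in a thin tube around the diagonal. On the $k$th piece of the tube its width $\delta_k$ satisfies $h^2\ll\delta_k\ll n^{-1/2}$ for $n=n_k$. The estimator then resolves the width of the tube, although the noise does not allow this.

Choose $n_1<n_2<\dots$ such that, for $n=n_k$ and the corresponding $h$,
\[
\xi_k:=(nh^4)^{1/4}+(nh)^{-1/2}+h^{1/2}\le e^{-(k+1)^2},
\]
and put $\delta_k=hn^{-1/4}$. Then $h^2/\delta_k$, $\delta_kn^{1/2}$, $\delta_k^{1/2}$ and $n^{-1/2}$ are at most $\xi_k$, and $\delta_k\le4^{-k-1}$. Let $\Delta$ be the continuous function on $[0,1]$ that equals $\delta_k$ on $I_k=[4^{-k},2\cdot4^{-k}]$, vanishes at $0$ and $1$, and is affine in between. It is positive on $(0,1)$ and has Lipschitz constant at most $1/2$. Let $U_i,X_{i3},\dots,X_{id}$ be uniform on $[0,1]$ and $Z_i$ uniform on $[-1,1]$, all independent. Put
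\[
X_{i1}=U_i,\qquad X_{i2}=U_i+Z_i\Delta(U_i).
\]
Each map $u\mapsto u+z\Delta(u)$ is a bijection of $[0,1]$ with slope in $[1/2,3/2]$. Hence $2/3\le p_2\le2$. The law has a density which is positive on the open set $\{x\in(0,1)^d:|x_2-x_1|<\Delta(x_1)\}$. So (A2) holds. An additive function that vanishes almost everywhere on this set has locally constant components, up to null sets. So $\cN=\{0\}$.

From now on let $n=n_k$ and $\delta=\delta_k$. We write $A_k\preceq B_k$ if $A_k=O_P(C^kB_k)$ for some constant $C$. Note that $A_k\preceq\xi_k$ implies $A_k=o_P(1)$. Let $\phi(u)=\phi_0(4^ku)$, where $\phi_0\ne0$ is smooth with support in $[1,2]$, and define
\[
s_i=\phi(X_{i2})-\phi(X_{i1}),\qquad t_i=Z_i\phi'(U_i).
\]
If $X_{i1}$ or $X_{i2}$ lies in $I_k$, then $\Delta(U_i)\le2\delta$ by the Lipschitz bound. Therefore $|s_i|\le C^k\delta$.

Let $f=\Pi s$ and $g=Wf$. Comparison with the pairs $-(\phi,\phi')$ and $(\phi,\phi')$ in the first two coordinates gives $\|s-f\|_n\preceq h^2$. By \eqref{pen}, Lemma~\ref{le:coer} and Proposition~\ref{pr:glue},
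\[
\|g\|_{H^2}\preceq1,\qquad\|s-f_0-g_+\|_n\preceq h^2,\qquad\|a_2-g_2\|\preceq h^2 .
\]
Put $\gamma=\phi-g_2$. For $U_i\in I_k$ we have
\[
s_i-f_0-g_+(X_i)=\gamma(U_i+\delta Z_i)-\gamma(U_i)-\Big\{f_0+(g_1+g_2)(U_i)+\sum_{j\ge3}g_j(X_{ij})\Big\},
\]
and the increment of $\gamma$ differs from $\delta Z_i\gamma'(U_i)$ by at most $\delta^{3/2}\|\gamma''\|$.

Let $\mathcal S\subseteq\R^n$ consist of the products of $1_{I_k}(U_i)$ with the additive functions of $(U_i,X_{i3},\dots,X_{id})$ that are piecewise linear on the grid of mesh $1/\lceil1/h\rceil$. Each grid interval contains at most $Cnh$ values of each covariate. So interpolation of the term in braces causes an error $\preceq h^2$ in $\|\cdot\|_n$. After division by $\delta$ we see that the vector $y_i=1_{I_k}(U_i)Z_i\gamma'(U_i)$ has distance $\preceq\xi_k$ from $\mathcal S$. The space $\mathcal S$ has dimension $O(1/h)$ and does not depend on the $Z_i$. Hence the projection of $t$ onto $\mathcal S$ has norm $\preceq(nh)^{-1/2}$. Since $\|y\|_n$ and $\|t\|_n$ are $\preceq1$, it follows that
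\[
\langle y,t\rangle_n=\frac1n\sum_{i=1}^nZ_i^2\phi'(U_i)\gamma'(U_i)\preceq\xi_k .
\]
As a function of $\gamma\in H^2$, the left hand side is an average of i.i.d.\ linear functionals of norm at most $C^k$. In norm it differs by a term $\preceq n^{-1/2}$ from its mean $\gamma\mapsto\frac13\int\phi'\gamma'$. Thus $\int\phi'\gamma'=o_P(1)$, and
\[
-\int\phi''a_2=\int\phi'g_2'+o_P(1)=\|\phi'\|^2+o_P(1),\qquad\|\phi'\|\ge\|\phi_0'\|>0 .
\]

Given the design, $\int\phi''\hat m_2$ is a linear functional of the response vector. We have shown that it is bounded away from zero at the vector $s$, whose Euclidean norm is at most $C^k\delta n^{1/2}\le C^k\xi_k$. With probability tending to one the functional thus has Euclidean norm at least $C^{-k}/\xi_k$. For standard normal responses it is conditionally normal, with this norm as its standard deviation. Since $\|\hat m_2\|\ge C^{-k}|\int\phi''\hat m_2|$ and $\xi_k\le e^{-(k+1)^2}$, we conclude that $\|\hat m_2\|\to\infty$ in probability along $(n_k)$. \qed

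\end{document}
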